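\documentclass[10pt,aps,reprint,amsmath,amssymb]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tm}{\tau_{\max}}

\begin{document}

\title{Stability windows of delayed inertial oscillator networks\\ and the subgroup Shannon capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A power grid with delayed frequency control can lose and regain linear stability many times as the delay grows. We ask how few such stability windows a network can have. We consider the decentral smart grid control model with $N$ nodes, uniform damping $\alpha$, uniform delayed gain $\gamma>\alpha$, and line angles below $\pi/2$. Let $Q$ be the ratio of the delay beyond which every network is unstable to the length of the first window. For all but countably many values of $\alpha/\gamma$, we prove that the least possible number of windows is $\max\{1,Q\rho^{-N+o(N)}\}$, uniformly in $Q$. The base $\rho$ comes from zero-error information theory: it is the subgroup Shannon capacity of the circle graph with parameter $2\pi/\arccos(-\alpha/\gamma)$. For example, $\rho=3$ when $\gamma=2\alpha$. The lower bound holds for every topology. Suitable line capacities attain it, up to the $o(N)$ term, on every graph with a spanning tree of bounded degree. For the same values of $\alpha/\gamma$, the smallest network with a single window therefore has $(1+o(1))\ln Q/\ln\rho$ nodes as $Q\to\infty$.
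\end{abstract}

\maketitle

\paragraph*{Introduction.}
Feedback that arrives half a period late drives an oscillation instead of damping it. If it arrives a full period late, it damps again. An oscillator with delayed damping can therefore switch repeatedly between stability and instability as the delay increases \cite{cooke,scholl}. In a network, each mode has its own period, and the synchronous state is stable only at delays that suit all modes at once. Sch\"afer \textit{et al.} observed the resulting stability windows numerically in the decentral smart grid control (DSGC) model. They also found a delay $\tm$ beyond which every network is unstable \cite{schaefer15,schaefer16}.

B\"orner \textit{et al.} derived exact delay master stability conditions for inertial oscillator networks \cite{boerner}. For their inverter model with phase delay, the conditions reduce to $\tau<\tau_c$, where the critical delay depends on the network only through the largest Laplacian eigenvalue $\lambda_N$. For the DSGC model, which has a frequency delay, all $N$ conditions remain. They conjectured that $\lambda_N$ still determines the first window, and they expected later windows to disappear in infinite heterogeneous networks with a quasi-continuous spectrum.

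The first statement follows from the classical analysis of one mode; see also the delay margins in Refs.~\cite{jiang,pates}. The second concerns the interplay of all modes, and we know of no quantitative result on it. It decides how far the description by a single critical delay extends to frequency delays.

The question turns out to be a recurrence problem for a linear flow on a torus. Mean recurrence times of such flows are classical \cite{hemmer}. Bounds valid for all frequencies usually rest on the pigeonhole principle or on packing arguments, as in the size estimate for Bohr sets \cite{taovu} and recent work on quantum recurrence \cite{kotowski,gupta}. For our problem, the pigeonhole principle does not in general give the correct exponential rate.

Here we identify that rate for all but countably many damping ratios. We prove a lower bound on the number of windows of every network and construct networks that match it. The rate is the subgroup Shannon capacity of a circle graph, which Buys, Polak, and Zuiddam introduced \cite{bpz} to study zero-error communication \cite{shannon,lovasz}. The link runs in both directions: a grid with few windows yields a large error-correcting code, and a large code yields a grid with few windows.

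\paragraph*{Main result.}
The DSGC model is
\begin{equation}\label{eq:model}
\ddot\varphi_i=P_i-\alpha\dot\varphi_i-\gamma\dot\varphi_i^\tau+\sum_jK_{ij}\sin(\varphi_j-\varphi_i),
\end{equation}
where $\dot\varphi_i^\tau=\dot\varphi_i(t-\tau)$. We fix $0\le\alpha<\gamma$, the regime in which the instabilities of Ref.~\cite{schaefer16} occur.

A \emph{grid} consists of a connected graph $G$ on $N\ge2$ nodes, capacities $K_{ij}=K_{ji}>0$ on its edges, injections with $\sum_iP_i=0$, and a fixed point with $|\varphi_i^*-\varphi_j^*|<\pi/2$ on every edge. Its effective Laplacian has edge weights $w_{ij}=K_{ij}\cos(\varphi_i^*-\varphi_j^*)$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. A delay is \emph{stable} if all characteristic roots have negative real part, apart from the simple root $0$ due to global phase shifts. The connected components of the set $\mathcal S\subset[0,\infty)$ of stable delays are the \emph{windows}.

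Define
\begin{gather}
\theta=\arccos(-\alpha/\gamma),\qquad \kappa=\sqrt{\gamma^2-\alpha^2},\nonumber\\
\nu(\lambda)=\sqrt{\lambda+\kappa^2/4},\qquad \omega_\pm(\lambda)=\nu(\lambda)\pm\kappa/2 ,
\end{gather}
and put $x=2\pi/\theta\in(2,4]$ and $\delta=1/x$. As we recall below, the first window is $[0,\tau_c)$ and $\mathcal S\subset[0,\tm)$, where
\begin{equation}\label{eq:Q}
\tau_c=\frac{\theta}{\omega_+(\lambda_N)},\qquad \tm=\frac\theta\kappa,\qquad Q:=\frac{\tm}{\tau_c}.
\end{equation}
Fixing $Q>1$ is the same as fixing $\lambda_N=\kappa^2Q(Q-1)$. We write $W$ for the number of windows and $S=|\mathcal S|/\tm$ for the fraction of stable delays.

Let $\T=\R/\Z$. We denote by $\|y\|$ the distance from $y$ to the nearest integer, maximized over the coordinates if $y$ is a vector. A \emph{group code} of length $n$ and distance $d$ is a finite subgroup $\mathcal C\subset\T^n$ with $\|y\|\ge d$ for every nonzero $y\in\mathcal C$. The subgroup Shannon capacity of the circle graph is \cite{bpz}
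\begin{equation}
\rho(x)=\sup|\mathcal C|^{1/n},
\end{equation}
where the supremum runs over all $n$ and all group codes of length $n$ and distance $1/x$. This function is nondecreasing. Its left and right limits at $x$, denoted by $\rho_-$ and $\rho_+$, thus agree for all but countably many values of $\alpha/\gamma$.

\medskip
\noindent\textbf{Theorem.} {\itshape Let $0\le\alpha<\gamma$.

(a) For each $r>\rho_+$ there is $c=c(\alpha/\gamma,r)>0$ such that every grid satisfies
\begin{equation}\label{eq:lower}
W\ge c\,Q\,r^{-N},\qquad S\ge c\,r^{-N}.
\end{equation}

(b) For each $r\in(1,\rho_-)$ and $\Delta\ge2$ there is $C=C(\alpha/\gamma,r,\Delta)$ with the following property. Let $G$ be a graph on $N\ge2$ nodes that has a spanning tree of maximum degree at most $\Delta$. Let $\sum_iP_i=0$ and $Q>1$. Then some grid with these $G$, $P$, and $Q$ satisfies
\begin{equation}\label{eq:upper}
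W\le1+C\,Q\,r^{-N},\qquad S\le Q^{-1}+2C\,r^{-N}.
\end{equation}}

Part (b) covers paths, rings, lattices of fixed dimension, and complete graphs. Whenever $\rho_-=\rho_+=\rho$, the two parts determine the least number of windows,
\begin{equation}\label{eq:law}
W_{\min}(N,Q)=\max\big\{1,\;Q\,\rho^{-N+o(N)}\big\},
\end{equation}
with the $o(N)$ term uniform in $Q$. The least size of a grid with a single window is then
\begin{equation}\label{eq:size}
N^*(Q)=(1+o(1))\,\frac{\ln Q}{\ln\rho},\qquad Q\to\infty .
\end{equation}
In every smaller grid the condition $\tau<\tau_c$ misses stable delays, whatever the topology and the capacities.

Known results on codes make the base explicit in several cases, as explained in the Supplemental Information (SI). One always has $\lfloor x\rfloor\le\rho_-\le\rho_+\le x$. In particular, Eqs.~\eqref{eq:law} and \eqref{eq:size} hold with $\rho=4$ for $\alpha=0$ and with $\rho=3$ for $\gamma=2\alpha$. As $\alpha/\gamma$ increases to $\cos(\pi/5)$, both $\rho_-$ and $\rho_+$ tend to $\sqrt5$, the Shannon capacity of the pentagon. As $\alpha/\gamma\to1$, both tend to $2$.

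\paragraph*{Derivation.}
In the eigenbasis of the effective Laplacian \cite{boerner}, the mode with eigenvalue $\lambda$ has the characteristic equation
\begin{equation}\label{eq:char}
s^2+(\alpha+\gamma e^{-s\tau})s+\lambda=0 .
\end{equation}
The standard count of roots crossing the imaginary axis \cite{cooke}, repeated in the SI, shows that this mode fails to be stable exactly on the intervals
\begin{equation}\label{eq:intervals}
I_m(\lambda)=\left[\frac{2\pi m+\theta}{\omega_+(\lambda)},\ \frac{2\pi(m+1)-\theta}{\omega_-(\lambda)}\right],
\end{equation}
$m=0,1,\dots$. For $\lambda=0$ the right endpoints are infinite. Equivalently, the mode is stable if and only if $2\pi m-\theta<\omega_-\tau$ and $\omega_+\tau<2\pi m+\theta$ for some $m\ge0$. This is the condition $\sigma<0$ for the delay master stability function
\begin{equation}\label{eq:dmsf}
\sigma(\lambda,\tau)=\left\|\frac{\nu(\lambda)\tau}{2\pi}\right\|-\delta\left(1-\frac{\tau}{2\tm}\right).
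\end{equation}
A delay is thus stable when all modal phases have returned close to zero together.

Equation~\eqref{eq:Q} follows because $\omega_+$ is increasing and $I_0(0)=[\tm,\infty)$. We need three further consequences.

\textit{1)} Every later window lies between $I_{m-1}(\lambda_N)$ and $I_m(\lambda_N)$ for some $m\ge1$, so its length is at most $2\tau_c$. Hence
\begin{equation}\label{eq:SW}
QS\le2W-1 .
\end{equation}

\textit{2)} Every window ends at the left endpoint of some $I_m(\lambda_k)$. For fixed $k$, these points are at least $x\tau_c>2\tau_c$ apart. An interval of length $\ell$ therefore contains at most $N(1+\ell/(2\tau_c))$ windows. In particular, $W\le2NQ$.

\textit{3)} Let $Q_k=\omega_+(\lambda_k)/\kappa$, so that $Q_1=1$ and $Q_N=Q$. Then $I_0(\lambda_k)=\tm\,[1/Q_k,(x-1)/(Q_k-1)]$. These intervals cover $[\tau_c,\infty)$, and so $W=1$, provided that
\begin{equation}\label{eq:gap}
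Q_{k+1}\le(x-1)Q_k+1\quad\text{for all }k<N .
\end{equation}

Both parts of the Theorem use a device that turns continuous time into discrete time with a bounded number of extra frequencies. We call it a \emph{clock}. For any $\delta_1\in(0,1/2)$ and $\eta>0$, there are positive integers $D$ and $L$ such that, for all $y\in\T$,
\begin{equation}\label{eq:clock}
\max_{1\le m\le L}\|my\|<\delta_1\quad\Longrightarrow\quad\|Dy\|<\eta .
\end{equation}
To prove this, choose a positive integer $d$ with $1/2-1/(2d)>\delta_1$ and set $D=d!$. Any $y$ with $\|Dy\|\ge\eta$ has order greater than $d$ in $\T$, possibly infinite. Some positive multiple $my$ then lies within $1/(2d)$ of $1/2$. So the open sets $\{\|my\|>\delta_1\}$ cover the compact set $\{\|Dy\|\ge\eta\}$, and a finite subcover gives $L$. Any larger $L$ also works.

\paragraph*{Lower bound.}
We prove (a) by showing that a grid with too few stable delays would produce an impossibly large code. Choose $\delta/2<\delta''<\delta'<\delta$ with $\rho(1/\delta'')\le r$. Let $D,L$ be clock constants for $\delta_1=\delta$ and $\eta=\delta'-\delta''$. Let $M$ be the least integer with $M\equiv1\pmod D$ and $M>r^{N-1+L}$.

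Put $f=(\nu(\lambda_2),\dots,\nu(\lambda_N))/2\pi$ and $T=2(1-\delta'/\delta)\tm$. Since $T<\tm$, Eq.~\eqref{eq:dmsf} gives
\begin{equation}
U:=\{\tau\in[0,T):\|\tau f\|<\delta'\}\subset\mathcal S .
\end{equation}
Suppose that $|U|<T/(2M)$. As in the Minkowski--Hlawka averaging argument, we draw a step $h$ uniformly from $[T/(2M),T/M)$. The expected number of $j\in\{1,\dots,M\}$ with $jh\in U$ is at most
\begin{equation}
\frac{2M}{T}\int_U\ \sum_{u<j\le2u}\frac1j\;d\tau\le\frac{2M|U|}{T}<1 ,
\end{equation}
where $u=M\tau/T$. The sum is at most $1$ because it has at most $\lfloor u\rfloor+1$ terms, each with $j\ge\lfloor u\rfloor+1$. For some $h$, therefore, no such $j$ exists. Since $Mh<T$, this means that $\|jhf\|\ge\delta'$ for $1\le|j|\le M$.

Round $Mhf$ to a nearest vector $p\in\Z^{N-1}$ and consider the homomorphism $\Z_M\to\T^{N-1+L}$ given by
\begin{equation}
j\longmapsto\frac jM\,(Dp,1,2,\dots,L).
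\end{equation}
Let $j\neq0$. If the last $L$ coordinates have norm below $\delta$, then Eq.~\eqref{eq:clock} gives $Dj\equiv j'\pmod M$ with $|j'|<\eta M$. Moreover $j'\ne0$, since $D$ and $M$ are coprime. The first $N-1$ coordinates then have norm
\begin{equation}
\left\|\frac{j'p}{M}\right\|\ge\|j'hf\|-\frac{|j'|}{2M}\ge\delta'-\frac\eta2>\delta''.
\end{equation}
In either case the image of $j$ has norm at least $\delta''$. We have obtained a group code of size $M$ and distance $\delta''$. This forces $M\le r^{N-1+L}$, a contradiction.

Hence $S\ge(1-\delta'/\delta)/M$, where $M\le(D+1)r^{N-1+L}$. Equation~\eqref{eq:SW} gives $W\ge QS/2$, which completes the proof of (a).

\paragraph*{Construction.}
We outline the proof of (b) here and give it in full in the SI. Starting from one good code, we build arbitrarily long codes with the same rate and a bounded number of generators. We then turn a long code with $M$ words into a list of frequencies whose phases cannot all return close to zero before time about $M$. Each generator needs one clock, so the clocks occupy a bounded number of modes.

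The other frequencies matter only modulo $1$. This freedom allows us to realize them on a sparse graph. We cut the spanning tree into pieces of bounded size, tune each piece separately, and give the remaining lines small weights. Only a small fraction of the modes is lost. A convex minimization then supplies the capacities and the fixed point for the prescribed injections.

\paragraph*{Networks.}
The constants in the Theorem may be large, so we also record bounds for small grids. Let $Q^*(N)$ be the supremum of $Q$ over $N$-node grids with a single window. Condition~\eqref{eq:gap} and the pigeonhole principle give (see SI)
\begin{equation}\label{eq:explicit}
\frac{(x-1)^N-1}{x-2}\le Q^*(N)\le\frac e2\,N\,x^{N-1}.
\end{equation}
By the Theorem, the true exponential rate lies in $[\rho_-,\rho_+]$. The base $x$ on the right is thus too large near $x=5/2$. The base $x-1$ on the left is always too small. The most economical way to close the later windows is therefore not to leave only small gaps in the spectrum, as in Eq.~\eqref{eq:gap}. As $\alpha/\gamma\to1$, that mechanism has a base tending to $1$, whereas codes keep a base of at least $2$.

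Reference~\cite{boerner} uses $\alpha=0.1\,\mathrm s^{-1}$ and $\gamma=0.25\,\mathrm s^{-1}$. Then $3\le\rho_-\le\rho_+\le x<3.17$, so $N^*(Q)/\ln Q$ lies between $0.86$ and $0.92$ for large $Q$. The four-node star studied there has $Q\approx25$ and several windows. The left side of Eq.~\eqref{eq:explicit} exceeds $40$ for $N=5$, so five suitably coupled nodes can have a single window at the same $Q$.

Condition~\eqref{eq:gap} also confirms the expectation of Ref.~\cite{boerner} when $Q$ is fixed and the spectrum becomes dense in all of $[0,\lambda_N]$. A continuous band separated from zero need not suffice. Keep the same $\alpha$ and $\gamma$, and take a $20$-regular graph whose nontrivial adjacency eigenvalues have modulus at most $8.8$. Since $8.8>2\sqrt{19}$, random $20$-regular graphs have this property with probability tending to one \cite{friedman}.

Give the edges arbitrary effective weights in $[7.2,8.8]\,\mathrm s^{-2}$. Comparison of quadratic forms places all nonzero eigenvalues in $[80.64,253.44]\,\mathrm s^{-2}$, so that $\nu\in[8.98,15.93]\,\mathrm s^{-1}$. For $\tau\in[0.49,0.51]\,\mathrm s$ we find
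\begin{equation}
|\nu\tau-2\pi|+\kappa\tau/2<1.89+0.06<\theta\approx1.982 .
\end{equation}
These delays are stable although $\tau_c<0.23\,\mathrm s$. A second window thus survives in arbitrarily large networks with heterogeneous weights. It also survives for equal weights, where the spectrum becomes dense in an interval \cite{mckay}.

\paragraph*{Conclusion.}
For the DSGC model with $\gamma>\alpha$, we have determined the exponential rate at which added nodes can remove windows of linear stability, for all but countably many ratios $\alpha/\gamma$. A single critical delay can describe a grid completely only if the grid has at least about $\ln Q/\ln\rho$ nodes. With freely chosen capacities, this number suffices on every topology of bounded degree.

Several questions remain open. We do not know whether $\rho$ is continuous, which would remove the exceptional ratios. No general closed form for $\rho$ is known, and Ref.~\cite{bpz} asks whether group codes reach the ordinary Shannon capacity. Our extremal grids use finely tuned capacities and some very weak lines, and the construction does not cover large stars. It would be useful to know how the minimum changes when the capacities are restricted to a realistic range.

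\begin{thebibliography}{99}
\bibitem{cooke} K. L. Cooke and Z. Grossman, Discrete delay, distributed delay and stability switches, J. Math. Anal. Appl. \textbf{86}, 592 (1982).
\bibitem{scholl} T. H. Scholl, L. Gr\"oll, and V. Hagenmeyer, Time delay in the swing equation: A variety of bifurcations, Chaos \textbf{29}, 123118 (2019).
\bibitem{schaefer15} B. Sch\"afer, M. Matthiae, M. Timme, and D. Witthaut, Decentral smart grid control, New J. Phys. \textbf{17}, 015002 (2015).
\bibitem{schaefer16} B. Sch\"afer, C. Grabow, S. Auer, J. Kurths, D. Witthaut, and M. Timme, Taming instabilities in power grid networks by decentralized control, Eur. Phys. J. Spec. Top. \textbf{225}, 569 (2016).
\bibitem{boerner} R. B\"orner, P. Schultz, B. \"Unzelmann, D. Wang, F. Hellmann, and J. Kurths, Delay master stability of inertial oscillator networks, Phys. Rev. Research \textbf{2}, 023409 (2020), arXiv:1911.09730.
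\bibitem{jiang} Y. Jiang, R. Pates, and E. Mallada, Performance tradeoffs of dynamically controlled grid-connected inverters in low inertia power systems, arXiv:1705.00547.
\bibitem{pates} R. Pates and E. Mallada, Damping, inertia, and delay robustness trade-offs in power systems, in Proc. MTNS (2018).
\bibitem{hemmer} P. C. Hemmer, L. C. Maximon, and H. Wergeland, Recurrence time of a dynamical system, Phys. Rev. \textbf{111}, 689 (1958).
\bibitem{taovu} T. Tao and V. Vu, \textit{Additive Combinatorics} (Cambridge University Press, 2006), Sec.~4.4.
\bibitem{kotowski} M. Kotowski and M. Oszmaniec, Tight bounds on recurrence time in closed quantum systems, arXiv:2601.10409.
\bibitem{gupta} C. Gupta and A. J. Short, Recurrence time for finite quantum systems, arXiv:2604.14995.
\bibitem{bpz} P. Buys, S. Polak, and J. Zuiddam, A group-theoretic approach to Shannon capacity of graphs and a limit theorem from lattice packings, arXiv:2506.14654.
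\bibitem{shannon} C. E. Shannon, The zero error capacity of a noisy channel, IRE Trans. Inf. Theory \textbf{2}(3), 8 (1956).
\bibitem{lovasz} L. Lov\'asz, On the Shannon capacity of a graph, IEEE Trans. Inf. Theory \textbf{25}, 1 (1979).
\bibitem{friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. \textbf{195}, no.~910 (2008).
\bibitem{mckay} B. D. McKay, The expected eigenvalue distribution of a large regular graph, Linear Algebra Appl. \textbf{40}, 203 (1981).
\bibitem{polak} S. Polak, \textit{New Methods in Coding Theory: Error-Correcting Codes and the Shannon Capacity}, Ph.D. thesis, University of Amsterdam (2019), arXiv:2005.02945.
\bibitem{dbbz} D. de Boer, P. Buys, and J. Zuiddam, The asymptotic spectrum distance, graph limits, and the Shannon capacity, arXiv:2404.16763.
\bibitem{cdv} Y. Colin de Verdi\`ere, Construction de laplaciens dont une partie finie du spectre est donn\'ee, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{20}, 599 (1987).
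\end{thebibliography}

\onecolumngrid
\newpage
\renewcommand\theequation{S.\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
\Large SUPPLEMENTAL INFORMATION (SI)
\end{center}

\section{Stability of a single mode}

We derive Eq.~\eqref{eq:intervals} by the method of Ref.~\cite{cooke}. Dividing Eq.~\eqref{eq:char} by $s$ gives
\begin{equation}
\chi(s,\tau):=s+\lambda/s+\alpha+\gamma e^{-s\tau}=0 .
\end{equation}
For $\lambda=0$ this removes the root due to phase shifts, and $s=0$ is never a root of $\chi$. At $\tau=0$ all roots have negative real part. Roots with $\operatorname{Re}s\ge0$ are bounded uniformly in $\tau$, so their number changes only through crossings of the imaginary axis.

A root $s=i\omega$ with $\omega>0$ satisfies $\cos\omega\tau=-\alpha/\gamma$ and $\omega-\lambda/\omega=\gamma\sin\omega\tau$. Thus either $\omega=\omega_+$ and $\omega\tau\equiv\theta$, or $\omega=\omega_-$ and $\omega\tau\equiv-\theta$, modulo $2\pi$. For $\lambda=0$ only the first case occurs. These roots are simple, because $\operatorname{Im}\partial_s\chi=\pm\kappa\tau\neq0$. Implicit differentiation gives
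\begin{equation}
\operatorname{Re}\left(\frac{ds}{d\tau}\right)^{-1}
=\operatorname{Re}\left[\frac{1-\lambda/s^2}{\gamma se^{-s\tau}}-\frac\tau s\right]
=\left(1+\frac{\lambda}{\omega^2}\right)\frac{\sin\omega\tau}{\gamma\omega}.
\end{equation}
One pair of roots therefore enters the right half-plane at the left endpoint of each $I_m(\lambda)$, and one pair leaves at each finite right endpoint. Each left endpoint precedes the corresponding right endpoint, since $\theta<\pi$ and $\omega_-<\omega_+$. The number of pairs in the closed right half-plane thus equals the number of intervals $I_m(\lambda)$ that contain $\tau$.

\section{From codes to frequencies}\label{sec:codes}

This section and the next prove part (b) of the Theorem. Let $1<r<\rho_-$. By the definition of $\rho_-$, there is a group code $\mathcal C$ of some length $n$ and distance $\delta'\in(\delta,1/2)$ with $R:=|\mathcal C|^{1/n}>r$. We fix this code and put $\delta_1=(\delta+\delta')/2$.

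\subsection{Long codes with few generators}

Direct powers of $\mathcal C$ need more and more generators, so we use nested lattices instead. The preimage of $\mathcal C$ in $\R^n$ is a lattice that contains $\Z^n$ with index $|\mathcal C|$. It equals $B^{-1}\Z^n$ for an integer matrix $B$ with $|\det B|=|\mathcal C|$. For $J\ge1$, let $\mathcal C_J$ be the image of the homomorphism
\begin{equation}
\Z^n\to\T^{nJ},\qquad y\mapsto(B^{-1}y,B^{-2}y,\dots,B^{-J}y).
\end{equation}
The kernel is $B^J\Z^n$, so $\mathcal C_J$ has $M:=R^{nJ}$ elements. If $y$ is not in the kernel, the first non-integer block $B^{-j}y$ lies in $B^{-1}\Z^n\setminus\Z^n$. It represents a nonzero element of $\mathcal C$. Hence $\mathcal C_J$ has distance $\delta'$.

Since $\mathcal C_J$ is generated by $n$ elements, it is a direct sum of $n'\le n$ cyclic groups. Their orders $d_1,\dots,d_{n'}\ge2$ have product $M$. Represent their generators by vectors $g_l\in[0,1)^{nJ}$, and define
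\begin{equation}
v_1=u_1=1,\qquad v_l=\frac1{d_1\cdots d_{l-1}},\quad u_l=1-v_l\quad(2\le l\le n'),\qquad b=\sum_{l=1}^{n'}v_lg_l .
\end{equation}
Then $u_l\in[1/2,1]$ and $b\in[0,2)^{nJ}$.

\subsection{Frequencies with a long return time}

Let $Z\ge2$ be given, and put
\begin{equation}
\eta=\min\left\{\frac{\delta'-\delta_1}{n+Z},\ 1-2\delta_1\right\}<\frac12 .
\end{equation}
Let $D,L$ be clock constants for $\delta_1$ and $\eta/2$, with $L$ so large that $F:=L/D\ge Z$. These constants do not depend on $J$.

Take any vector $f\in[0,Z]^{nJ}$ with $f-b\in\Z^{nJ}$. Let $\mathcal F$ be the list consisting of the entries of $f$ and the \emph{clock frequencies} $mu_l/D$, where $1\le m\le L$ and $1\le l\le n'$. There are at most $nL$ clock frequencies. They lie in $[1/(2D),F]$, and the largest equals $F$. We claim that, for $t\ge0$,
\begin{equation}\label{eq:flow}
\max_{f'\in\mathcal F}\|tf'\|<\delta_1
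\quad\Longrightarrow\quad
t<\frac{\delta_1}{F}\quad\text{or}\quad|t-jM|<\frac12\ \text{ for some integer }j\ge1 .
\end{equation}

Assume the left side. Applying Eq.~\eqref{eq:clock} to $y=u_lt/D$ gives $\|u_lt\|<\eta/2$ for every $l$. We can therefore write $v_lt=y_l+e_l$ with $y_l\in\Z$ and $|e_l|<\eta$. In particular, $t=y_1+e_1$. The integer vector $z=f-b$ has entries of modulus at most $Z$, and
\begin{equation}
tf\equiv\sum_ly_lg_l+\Big(\sum_le_lg_l+e_1z\Big)\pmod{\Z^{nJ}} .
\end{equation}
The term in parentheses has entries of modulus at most $(n+Z)\eta\le\delta'-\delta_1$. The codeword $\sum_ly_lg_l$ thus has norm below $\delta'$ and must vanish. Because the sum of cyclic groups is direct, $d_l$ divides $y_l$ for every $l$.

For $l<n'$, the relation $v_{l+1}=v_l/d_l$ gives
\begin{equation}
y_{l+1}-y_l/d_l=e_l/d_l-e_{l+1}.
\end{equation}
The left side is an integer and the right side has modulus below $1$, so both are zero. It follows that $y_1=d_1\cdots d_{n'-1}y_{n'}$ is a multiple of $M$. It is nonnegative, and if it is positive, the second alternative of Eq.~\eqref{eq:flow} holds.

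If $y_1=0$, then $t<\eta\le1-2\delta_1$. The numbers $mt/D$, $m=0,\dots,L$, rise from $0$ to $Ft$ in steps smaller than $1-2\delta_1$. If $Ft\ge\delta_1$, one of them lies in $[\delta_1,1-\delta_1]$. This contradicts our assumption, since $m/D\in\mathcal F$. Hence $Ft<\delta_1$, which proves Eq.~\eqref{eq:flow}.

\section{From frequencies to grids}

\subsection{Prescribing the effective weights}\label{sec:weights}

Let $G$ be connected, let $\sum_iP_i=0$, and let positive edge weights $w_{ij}$ be given. On the region where $|\varphi_i-\varphi_j|<\pi/2$ for all edges, consider
\begin{equation}
V(\varphi)=-\sum_{\text{edges }ij}w_{ij}\ln\cos(\varphi_i-\varphi_j)-\sum_iP_i\varphi_i .
\end{equation}
This function is invariant under global phase shifts. Modulo these shifts the region is bounded, and $V\to\infty$ at its boundary. So $V$ has an interior minimum $\varphi^*$, at which $P_i=\sum_jw_{ij}\tan(\varphi_i^*-\varphi_j^*)$. With $K_{ij}=w_{ij}/\cos(\varphi_i^*-\varphi_j^*)$, the point $\varphi^*$ is a fixed point of Eq.~\eqref{eq:model} with effective weights $w_{ij}$. It therefore suffices to construct these weights.

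\subsection{Spectra of small trees}\label{sec:trees}

\textit{For every tree with $p\ge1$ edges there is a vector $a\in[2,\infty)^p$ with the following property. For all $f\in a+[0,1]^p$ and $\xi\in[0,1]$, the numbers $f_1^2-\xi,\dots,f_p^2-\xi$ are the nonzero Laplacian eigenvalues of the tree for some positive edge weights.}

To see this, let $\Gamma$ be the Gram matrix of the oriented incidence vectors of the edges. These vectors are linearly independent, so $\Gamma$ is positive definite. For weights $w_1,\dots,w_p>0$, the nonzero Laplacian eigenvalues are the eigenvalues of $\operatorname{diag}(w)\Gamma$. Their elementary symmetric functions are
\begin{equation}
\Sigma_j(w)=\sum_{|X|=j}\det\Gamma_X\prod_{i\in X}w_i,\qquad j=1,\dots,p,
\end{equation}
where all principal minors $\det\Gamma_X$ are positive. Set $w_i=\epsilon^i$ and let $\epsilon\to0$. The term $X=\{1,\dots,j\}$ dominates, so $\partial\ln\Sigma_j/\partial\ln w_i$ tends to $1$ for $i\le j$ and to $0$ for $i>j$. The Jacobian of $w\mapsto(\Sigma_j)$ is thus invertible for small $\epsilon$, and the image of this map contains a nonempty open set.

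The vectors in $\R^p$ whose elementary symmetric functions lie in that set form a nonempty open set of realizable spectra. Let $\mu$ be one of them, and put $a_i=A\sqrt{\mu_i}$. As $A\to\infty$, we have $(f_i^2-\xi)/A^2\to\mu_i$ uniformly in $f$ and $\xi$. Positive multiples of realizable spectra are realizable, so a sufficiently large $A$ proves the statement.

\subsection{Cutting the spanning tree}

Fix an integer $H\ge2$ with $R^{1-1/H}>r$, and root the spanning tree of $G$. As long as at least $H$ nodes remain, choose a deepest node that has at least $H$ descendants, itself included, and detach them. Each child of this node has fewer than $H$ descendants. We obtain disjoint subtrees, called \emph{pieces}, with between $H$ and $\Delta H$ nodes each. Fewer than $H$ nodes are left over, so the pieces contain at least $(1-1/H)(N-H)$ edges.

There are finitely many trees with at most $\Delta H$ nodes. Let $Z$ bound the numbers $a_i+1$ of Sec.~\ref{sec:trees} for all of them. This fixes $D$, $L$, and $F$ in Sec.~\ref{sec:codes}. These constants, and the constants $N_0$ and $c_0$ below, depend only on $\alpha/\gamma$, $r$, and $\Delta$.

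We reserve $nL$ pieces for the clocks. Let $J$ be the largest integer such that the other pieces contain at least $nJ$ edges. There are $N_0$ and $c_0>0$ such that, for $N\ge N_0$, enough pieces exist, $J\ge1$, and
\begin{equation}\label{eq:M}
M=R^{nJ}\ge c_0\,R^{(1-1/H)N}.
\end{equation}
For $N<N_0$, take any positive weights scaled to the required $\lambda_N$. The bound on $W$ in Eq.~\eqref{eq:upper} then follows from $W\le2NQ$ by enlarging $C$. From now on let $N\ge N_0$.

We will first choose nonnegative weights with $\lambda_N=\kappa^2Q(Q-1)$. We then \emph{complete} them, by replacing each zero weight on an edge of $G$ by $\epsilon>0$ and rescaling all weights to restore $\lambda_N$. As $\epsilon\to0$, the completed spectrum converges to the original one.

\subsection{Counting the windows}

\textit{Case $Q<L+1$.} An isolated edge of weight $\lambda/2$ has the nonzero eigenvalue $\lambda$. Using one edge in each of $L$ reserved pieces, we realize eigenvalues with $\omega_+/\kappa=1+i(Q-1)/L$ for $i=1,\dots,L$. All other weights are zero. Consecutive values $Q_k$ then differ by less than $1$, and this remains true after completion with small $\epsilon$. Since $x>2$, Eq.~\eqref{eq:gap} holds and $W=1$.

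\textit{Case $Q\ge L+1$.} Put
\begin{equation}
\zeta=\frac{\kappa(Q-1/2)}{2\pi F},\qquad \xi=\left(\frac{F}{2Q-1}\right)^2<\frac1{(2D)^2}.
\end{equation}
Distribute the entries of $b$ among the unreserved pieces, giving $p$ entries to a piece with $p$ edges and padding with zeros if needed. Within each piece, shift the entries by integers into its box $a+[0,1]^p$. The shifted entries of $b$ form a vector $f$ as required in Sec.~\ref{sec:codes}, and hence define a list $\mathcal F$.

By Sec.~\ref{sec:trees}, we can weight each unreserved piece so that its nonzero eigenvalues are $f'^2-\xi$, where $f'$ runs over its shifted entries. For each clock frequency $f'$, we give one edge of a separate reserved piece the weight $(f'^2-\xi)/2>0$. All other weights are zero. Finally, we multiply every weight by $(2\pi\zeta)^2$.

Since $(2\pi\zeta)^2\xi=\kappa^2/4$, each $f'\in\mathcal F$ now corresponds to a mode with $\nu=2\pi\zeta f'$. The padding entries do not exceed $Z\le F$. The largest modal frequency is therefore $\nu(\lambda_N)=2\pi\zeta F=\kappa(Q-1/2)$, which gives the prescribed $Q$. Complete the weights with $\epsilon$ so small that every $f'\in\mathcal F$ has a mode with
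\begin{equation}
\left|\frac{\nu}{2\pi}-\zeta f'\right|\tm<\delta_1-\delta .
\end{equation}

Let $\tau$ be a stable delay of the resulting grid, and put $t=\zeta\tau$. We have $\tau<\tm$, and Eq.~\eqref{eq:dmsf} gives $\|\nu\tau/2\pi\|<\delta$ for every mode. So $\|tf'\|<\delta_1$ for all $f'\in\mathcal F$, and Eq.~\eqref{eq:flow} applies. Under its first alternative, $\nu(\lambda_N)\tau<\pi$. The condition $\sigma(\lambda_N,\tau)<0$ then reads $\omega_+(\lambda_N)\tau<\theta$, so $\tau$ lies in the first window.

Every later window is thus contained in one of the disjoint intervals $|\zeta\tau-jM|<1/2$, $j\ge1$. From $1/4\le\delta<1/2$ and $F\ge2$ we get
\begin{equation}
\frac1{8F}\le\zeta\tau_c=\frac\delta F\left(1-\frac1{2Q}\right)\le\frac14 .
\end{equation}
Each of these intervals has length $1/\zeta\le8F\tau_c$, so it contains at most $N(1+4F)$ windows. It can meet $[0,\tm)$ only if $jM/2\le jM-1/2<\zeta\tm\le Q/4$. At most $Q/M$ values of $j$ qualify. With Eq.~\eqref{eq:M} and $R^{1-1/H}>r$, we conclude that
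\begin{equation}
W\le1+\frac{N(1+4F)\,Q}{M}\le1+C\,Q\,r^{-N}.
\end{equation}
In all cases, the bound on $S$ follows from Eq.~\eqref{eq:SW}. This completes the proof of part (b).

\section{Values of the base}

The facts in this section come from the coding literature. The multiples of $1/\lfloor x\rfloor$ form a group code of length one and distance $1/x$. Conversely, the open cubes of side $1/x$ centered at the words of a code are disjoint. Hence $\lfloor x\rfloor\le\rho(x)\le x$. This gives $\rho_+\le x$ for all $x$, and $\rho_-\ge\lfloor x\rfloor$ for non-integer $x$.

For an integer $x\ge3$, let $q_n=(1+(x-2)x^n)/(x-1)$. Polak and Schrijver constructed, for every $n$, a group code of length $n$, size $q_n$, and distance $q_{n-1}/q_n$. See Theorem 9.3.3 of Ref.~\cite{polak}, or Theorem 1.7 of Ref.~\cite{bpz}. Since $q_n=xq_{n-1}-1$, this distance exceeds $1/x$. Therefore $\rho_-\ge\lim_n q_n^{1/n}=x$, and $\rho_-=\rho_+=x$. The values $x=4$ and $x=3$ correspond to $\alpha=0$ and $\gamma=2\alpha$.

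Let $E_{p/q}$ be the graph on $\Z_p$ in which distinct residues are adjacent if their cyclic distance is less than $q$, and let $\Theta$ denote the ordinary Shannon capacity. For $p/q\ge x$, the coordinatewise map $y\mapsto\lfloor py\rfloor$ sends a code of distance $1/x$ injectively to an independent set in a strong power of $E_{p/q}$. Thus $\rho(x)\le\Theta(E_{p/q})$. The function $p/q\mapsto\Theta(E_{p/q})$ is right-continuous on the rationals $p/q\ge2$, by Theorem 1.1 of Ref.~\cite{dbbz}.

For the pentagon, $\Theta(E_{5/2})=\sqrt5$ \cite{lovasz}, and Shannon's group code generated by $(1/5,2/5)$ attains this value \cite{shannon}. Hence $\rho(x)\to\sqrt5$ as $x$ decreases to $5/2$, that is, as $\alpha/\gamma$ increases to $\cos(\pi/5)$. By monotonicity, the same holds for $\rho_-$ and $\rho_+$.

\section{Explicit bounds}

For the left side of Eq.~\eqref{eq:explicit}, we use the known fact that a weighted complete graph can have any spectrum $0<\lambda_2\le\dots\le\lambda_N$ (compare Ref.~\cite{cdv}). Superpose cliques on the nodes $\{1,\dots,k\}$, $k=2,\dots,N$, with uniform weights $\beta_k\ge0$ and $\beta_N>0$. For $2\le j\le N$, the vector $(1,\dots,1,1-j,0,\dots,0)$ with $j$ nonzero entries is an eigenvector with eigenvalue $\sum_{k\ge j}k\beta_k$. These sums can form any nonincreasing positive sequence.

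By Sec.~\ref{sec:weights}, we may therefore choose any values $1=Q_1<Q_2\le\dots\le Q_N$. Subject to Eq.~\eqref{eq:gap}, this gives a grid with $W=1$ for every
\begin{equation}
1<Q\le\sum_{k=0}^{N-1}(x-1)^k=\frac{(x-1)^N-1}{x-2}.
\end{equation}

For the right side, we adapt the usual bound for Bohr sets \cite{taovu}. Take any grid and put $f=(\nu(\lambda_2),\dots,\nu(\lambda_N))/2\pi$, $T=2\tm/N$, and $d=\delta(1-1/N)$. By Eq.~\eqref{eq:dmsf}, every $\tau\in[0,T)$ with $\|\tau f\|<d$ is stable.

Averaging over translates gives an open cube of side $d$ in $\T^{N-1}$ such that the set $Y$ of $\tau\in[0,T)$ with $\tau f$ in the cube has measure at least $Td^{N-1}$. For any $\tau_0\in Y$, the nonnegative part of $Y-\tau_0$ lies in $\mathcal S$. Letting $\tau_0\to\inf Y$, we obtain
\begin{equation}
S\ge\frac2N\,\delta^{N-1}\left(1-\frac1N\right)^{N-1}\ge\frac{2}{e\,N\,x^{N-1}}.
\end{equation}
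A grid with a single window has $S=1/Q$, which gives $Q\le(e/2)Nx^{N-1}$.

\end{document}
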